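# A Short Convergence Proof for Quantized Push-sum over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Mokhtari, Hassani and Pedarsani showed that push-sum with quantized messages converges linearly for gossip, and at the exact-communication rate $O(1/\sqrt{nT})$ for convex and non-convex stochastic learning. We derive all three results from one lemma, which compares the quantized iterates with unquantized iterates that receive the same inputs. The lemma is proved by a single induction using the triangle inequality. The algorithms, quantization thresholds, step sizes and ranges of $T$ are unchanged. Our bounds are at least as strong as the original ones, once a misprinted factor in the non-convex statement is corrected.

## 1. Introduction

When training data are spread over $n$ computing nodes and cannot be pooled, the nodes must cooperate to minimize

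$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d, \tag{1}$$

where only node $i$ can sample gradients of $f_i$. One-way links bias ordinary neighbor averaging, and large models make exact messages expensive. Taheri et al. [1] address both problems by combining push-sum with the quantization of differences.

The difficulty in the analysis is a feedback loop: quantization errors disturb the iterates, which enlarges later quantization errors. The proof in [1] closes this loop twice, with one pair of coupled recursions for gossip and another for learning. The second pair concerns squared norms, so sums over the past are repeatedly expanded into double sums. Our contributions are as follows.

- **One induction for all three theorems.** We subtract the unquantized trajectory driven by the same inputs. What remains obeys the same equation for gossip and for learning. We measure it in the root-mean-square norm, so no double sums arise.
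- **A shorter convex argument.** We evaluate the objective half a step ahead of the network average. The squared gradient then cancels exactly, and no restriction on the step size is needed.
- **Smaller bounds.** The consensus bound that [1] gives for each node holds for the sum over all nodes, and its term depending on the quantizer can be dropped.

**Notation.** Node variables are row vectors, and capital letters denote the $n\times d$ matrices that stack them. We write $\mathbf 1$ for the all-ones column and $\bar{\mathbf x}(t)=\mathbf 1^TX(t)/n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of an $n\times n$ matrix. For a random $n\times d$ matrix, put

$$|M|:=\big(\mathbb E\|M\|_F^2\big)^{1/2}.$$

This is a norm by Minkowski's inequality, and $|BM|\le\|B\|\,|M|$ for deterministic $B$. The paper [1] uses one symbol for all matrix norms. As in [2, 3], we use the Frobenius norm for $n\times d$ matrices, since that is the norm in which the quantizer's guarantee passes from rows to matrices.

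### 1.1. Prior Work

**Push-sum with exact communication.** The protocol is due to Kempe et al. [4]. It was applied to convex optimization in [5, 6] and to non-convex learning in [7]. Treating gradients as arbitrary inputs, as we do, is the perturbed push-sum viewpoint of Nedić and Olshevsky [6, Lemma 1].

**Quantized decentralized learning.** The difference-quantization scheme comes from Koloskova et al. [8], whose analysis assumes symmetric doubly stochastic weights. The closest works are [1] and Toghani and Uribe [2]. The latter adds a consensus step size to allow arbitrary compression, an extension we do not treat. It also uses separate pairs of error sequences for gossip and learning, and it already bounds the consensus error summed over nodes for its algorithm. Zhu et al. [3] study a private variant, with a consensus bound of the same form as in [1]. Our induction is a descendant of the gossip induction in [1], arranged so that it covers learning too.

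**Proof techniques.** Virtual error-free sequences are standard in perturbed-iterate and error-feedback analyses [9, 10]. Closing a feedback loop with geometric weights is the small-gain idea used in [11]. Our convex proof uses the inexact-oracle inequality of [12], and the device of evaluating the objective ahead of the current iterate, familiar from [13]. The final non-convex step is the usual descent argument [7, 14].

## 2. Network Model

The nodes communicate over a directed graph $\mathcal G$ with weight matrix $A=(a_{ij})$. For $i\ne j$, we have $a_{ij}>0$ exactly when $j$ sends to $i$.

**Assumption 1** (Graph structure). $\mathcal G$ contains a directed path from every node to every other.

**Assumption 2** (Weight matrix). $A$ is non-negative, $\mathbf 1^TA=\mathbf 1^T$, and $a_{ii}>0$ for every $i$.

The following classical fact defines the network constants. It does not involve quantization.

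**Proposition 2.1.** *There are a stochastic vector $\boldsymbol\phi$ and constants $C>0$, $\lambda\in(0,1)$, $\delta>0$ with*

$$\|A^t-\boldsymbol\phi\mathbf 1^T\|\le C\lambda^t,\qquad [A^t\mathbf 1]_i\ge\delta\qquad\text{for all } t\ge0 \text{ and all } i. \tag{2}$$

Indeed, $A$ is primitive, so the Perron–Frobenius theorem [15, Ch. 8] gives the first bound with $\boldsymbol\phi>0$. The second holds because $[A^t\mathbf 1]_i$ is positive and tends to $n\phi_i>0$.

Fix any constants satisfying (2), and set

$$\gamma:=\|A-I\|,\qquad K:=\frac{C}{1-\lambda}.$$

## 3. Push-sum for Directed Graphs

With exact messages, the nodes mix their states using $A$ and then add an input $U(t)$. The resulting trajectory is

$$S(0)=0,\qquad S(t)=AS(t-1)+U(t)=\sum_{s=1}^tA^{t-s}U(s). \tag{3}$$

The first input $U(1)$ is the initial state. Repeated mixing leaves node $i$ with a share $\phi_i$ of the total mass instead of $1/n$. Push-sum corrects this by dividing the state of node $i$ by $[A^t\mathbf 1]_i$.

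## 4. Quantized Push-sum for Directed Graphs

In the algorithms of [1], node $i$ and its out-neighbors share an estimate $\widehat{\mathbf x}_i$ of $\mathbf x_i$. Starting from a given $X(1)$, with $\widehat X(1)=0$ and $\mathbf y(1)=\mathbf 1$, they iterate

$$
\begin{aligned}
\widehat X(t+1)&=\widehat X(t)+Q\big(X(t)-\widehat X(t)\big),\\
W(t+1)&=X(t)+(A-I)\widehat X(t+1),\\
\mathbf y(t+1)&=A\mathbf y(t),\qquad \mathbf z_i(t+1)=\mathbf w_i(t+1)/y_i(t+1),\\
X(t+1)&=W(t+1)+U(t+1).
\end{aligned}\tag{4}
$$

The quantizer $Q$ acts on each row. The two algorithms differ only in their inputs.

- **Algorithm 1 (gossip).** $U(t+1)=0$ for $t\ge1$.
- **Algorithm 2 (decentralized SGD).** Row $i$ of $U(t+1)$ is $-\alpha\nabla F_i(\mathbf z_i(t+1),\zeta_{i,t+1})$, where $\alpha>0$ is the step size and $\mathbb E_\zeta\nabla F_i(\mathbf x,\zeta)=\nabla f_i(\mathbf x)$.

Every gradient sample and every call to $Q$ uses fresh independent randomness. In both cases we put $U(1)=X(1)$ and define $S$ by (3), using the inputs that occur in the quantized run.

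## 5. Convergence Analysis

Assumptions and theorems are numbered as in [1]. The proofs are in the Appendix.

**Assumption 3** (Quantization scheme). For some $\omega\in[0,1)$ and all $\mathbf x$, $\ \mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\omega^2\|\mathbf x\|^2$.

**Assumption 4** (Initialization). $X(1)=0$.

**Assumption 5** (Lipschitz local gradients). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 6** (Bounded stochastic gradients). $\mathbb E_\zeta\|\nabla F_i(\mathbf x,\zeta)\|^2\le D^2$ for all $i$ and $\mathbf x$.

**Assumption 7** (Bounded variance). $\mathbb E_\zeta\|\nabla F_i(\mathbf x,\zeta)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$ for all $i$ and $\mathbf x$.

**Theorem 5.1** (Gossip). *Let Assumptions 1–3 hold, and suppose that*

$$\omega(1+\gamma)\le\Big(\frac2{\lambda^{1/2}}+\frac{4C}{\lambda-\lambda^{3/2}}\Big)^{-1}.$$

*Put $\xi_1=\omega(1+\gamma)\|X(1)\|_F\max\{4C/\lambda,\lambda^{-1/2}\}$. For every $t\ge1$, Algorithm 1 satisfies*

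$$\Big(\sum_{i=1}^n\mathbb E\|\mathbf z_i(t+1)-\bar{\mathbf x}(1)\|^2\Big)^{1/2}\le\frac{C\xi_1}{\delta(1-\lambda^{1/2})}\lambda^{t/2}+\frac{2C\|X(1)\|_F}{\delta}\lambda^t. \tag{5}$$

In [1], the same right side bounds the smaller quantity $\mathbb E\|\mathbf z_i(t+1)-\bar{\mathbf x}(1)\|$.

For learning, the quantization threshold of [1] is

$$6\,\omega^2(1+\gamma^2)(1+6K^2)\le1. \tag{6}$$

**Theorem 5.2** (Convex objectives). *Let Assumptions 1–7 and (6) hold, let every $f_i$ be convex, and let $\mathbf z^\star$ minimize $f$. For $T\ge1$, $\alpha=\frac{\sqrt n}{8L\sqrt T}$ and every $i$, Algorithm 2 satisfies*

$$\mathbb Ef\Big(\frac1T\sum_{t=1}^T\mathbf z_i(t+1)\Big)-f(\mathbf z^\star)\le\frac{8L\|\mathbf z^\star\|^2}{\sqrt{nT}}+\frac{\sigma^2}{8L\sqrt{nT}}+\frac{n^2K^2D^2}{2\delta^2LT}. \tag{7}$$

*Remark 1.* With $\xi=6nD^2(1+\gamma^2)(1+6K^2)$, the bound in [1] is

$$\frac{8L(L+1)\|\mathbf z^\star\|^2}{\sqrt{nT}}+\frac{\sigma^2(L+1)}{4L\sqrt{nT}}+\frac{nK^2(L+1)\big(\frac{L\sqrt n}{2\sqrt T}+L+1\big)(\xi\omega^2+2nD^2)}{10\,\delta^2L^2T}.$$

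Each term is at least its counterpart in (7). For the last term, use $(L+1)^2\ge4L$.

**Theorem 5.3** (Non-convex objectives). *Let Assumptions 1–7 and (6) hold, let $f^\star=\inf f$, and take $\alpha=\frac{\sqrt n}{L\sqrt T}$. For $T\ge4n$, Algorithm 2 satisfies*

$$
\begin{aligned}
&\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf x}(t))\|^2+\frac1{2T}\sum_{t=1}^T\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla f_i(\mathbf z_i(t+1))\Big\|^2\\
&\qquad\le\frac{\sigma^2}{\sqrt{nT}}+\frac{2L(f(0)-f^\star)}{\sqrt{nT}}+\frac{12nK^2D^2}{\delta^2T}.
\end{aligned}\tag{8}
$$

*For every $T\ge1$, it also satisfies*

$$\sum_{i=1}^n\mathbb E\|\mathbf z_i(T+1)-\bar{\mathbf x}(T)\|^2\le\frac{12n^2K^2D^2}{\delta^2L^2T}. \tag{9}$$

*Remark 2.* In [1], the last term of (8) is $12K^2(\xi\omega^2+2nD^2)/(\delta^2T)$, and each single summand of (9) is bounded by $6nK^2(\xi\omega^2+2nD^2)/(\delta^2L^2T)$. Both expressions are at least as large as ours.

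*Remark 3.* The first term of (8) is printed in [1] as $\sigma^2L/\sqrt{nT}$, so (8) implies the printed bound whenever $L\ge1$. The extra $L$ is a misprint: the last display of the proof in [1] has $\alpha\sigma^2L/n$, which equals $\sigma^2/\sqrt{nT}$. For $L<1$ we claim only the corrected form, because the printed form can fail.

To see the failure, take $n=d=1$ and $\omega=0$. Let $f'(x)$ be $Lx$ clipped to $[-1,1]$, and let the gradient noise $\zeta$ be a uniform random sign. Then $\sigma=1$, $D=2$ and $f(0)=f^\star$. With $\eta=T^{-1/2}$, the sequence $v_t=Lx(t)$ stays in $[-1,1]$ and obeys $v_{t+1}=(1-\eta)v_t-\eta\zeta_{t+1}$. Hence

$$\mathbb Ev_t^2=\frac{\eta}{2-\eta}\big(1-(1-\eta)^{2t-2}\big).$$

The left side of (8) is therefore $(3/4+o(1))/\sqrt T$. The printed bound is $L/\sqrt T+O(1/T)$, which is smaller for $L<3/4$ and large $T$.

## 6. Conclusion and Future Work

Below the thresholds of [1], quantized push-sum follows the unquantized trajectory with an error controlled by how far that trajectory moves in one step. This fact gives all three convergence theorems. It would be interesting to extend the comparison to time-varying graphs, where the unquantized states keep moving even without gradient inputs.

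## References

[1] H. Taheri, A. Mokhtari, H. Hassani, R. Pedarsani. Quantized decentralized stochastic learning over directed graphs. *ICML*, 2020. arXiv:2002.09964.

[2] M. T. Toghani, C. A. Uribe. On arbitrary compression for decentralized consensus and stochastic optimization over directed networks. arXiv:2204.08160, 2022.

[3] Z. Zhu, H. Zhao, Y. Huang, J. T. Zhou, S. Ji, J. Xu. DP-CSGP: Differentially private stochastic gradient push with compressed communication. arXiv:2512.13583, 2025.

[4] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

[5] K. I. Tsianos, S. Lawlor, M. G. Rabbat. Push-sum distributed dual averaging for convex optimization. *CDC*, 2012.

[6] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automatic Control*, 2015. arXiv:1303.2289.

[7] M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.

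[8] A. Koloskova, S. U. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

[9] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optimization*, 2017.

[10] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[11] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 2017.

[12] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[13] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[14] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

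[15] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

# Appendix: Proofs

### Notation

We assume $n\ge2$ until the final paragraph. Then $K\ge C\ge1$, because $I-\boldsymbol\phi\mathbf 1^T$ fixes every vector orthogonal to $\mathbf 1$. Also $\delta\le1$, because the entries of $A^t\mathbf 1$ sum to $n$.

Put $J=\mathbf 1\mathbf 1^T/n$ and $B_k=A^k-\boldsymbol\phi\mathbf 1^T$. We have $A^k(A-I)=B_{k+1}-B_k=B_k(A-I)$ and $A^k-A^tJ=B_k-B_tJ$. Hence (2) gives

$$\|A^k(A-I)\|\le\min\{2,\gamma\}\,C\lambda^k,\qquad\|A^k-A^tJ\|\le2C\lambda^k\quad(0\le k\le t). \tag{10}$$

## A. Proof of Theorem 5.1: Comparison with Exact Communication

**Lemma A.1** (Comparison). *Consider (4) under Assumptions 1–3. Let $\lambda<\rho\le1$ and $\kappa=C/(\rho-\lambda)$. Suppose that*

$$\omega(1+\gamma+2\gamma\kappa)\le\rho/2\qquad\text{and}\qquad|S(t)-S(t-1)|\le b\rho^t\quad\text{for all }t\ge1. \tag{11}$$

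*Then for all $t\ge1$,*

$$\delta\,|Z(t+1)-\mathbf 1\bar{\mathbf x}(t)|\le2C\sum_{s=1}^t\lambda^{t+1-s}|U(s)|+4\kappa\omega b\rho^{t+1}. \tag{12}$$

*Proof.* Let $R(t)=\widehat X(t+1)-X(t)$ be the quantization error, and let $N(t)=X(t)-S(t)$. Assumption 3, applied to each row conditionally on the past, gives $|R(t)|\le\omega|X(t)-\widehat X(t)|$. Subtracting (3) from (4) removes the inputs:

$$N(1)=0,\qquad N(t+1)=AN(t)+(A-I)R(t).$$

We show by induction that $|R(t)|\le a\rho^t$, where $a=2\omega b$. First, $|R(1)|\le\omega|S(1)|\le a\rho$. If the claim holds up to time $t$, then by (10),

$$|N(t)|=\Big|\sum_{s=1}^{t-1}A^{t-1-s}(A-I)R(s)\Big|\le2Ca\sum_{s=1}^{t-1}\lambda^{t-1-s}\rho^s\le2\kappa a\rho^t. \tag{13}$$

The next matrix to be quantized is

$$X(t+1)-\widehat X(t+1)=S(t+1)-S(t)+(A-I)\big(N(t)+R(t)\big)-R(t).$$

Therefore, by (11),

$$|R(t+1)|\le\omega b\rho^{t+1}+\omega(2\gamma\kappa+\gamma+1)a\rho^t\le a\rho^{t+1}.$$

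This closes the induction, so (13) holds for every $t$.

Now $W(t+1)=AS(t)+N(t+1)$ and $\mathbf y(t+1)=A^t\mathbf 1$. Since $\mathbf 1^T(A-I)=0$, we also have $\mathbf 1\bar{\mathbf x}(t)=J\sum_{s\le t}U(s)$. Thus

$$W(t+1)-\mathbf y(t+1)\bar{\mathbf x}(t)=\sum_{s=1}^t\big(A^{t+1-s}-A^tJ\big)U(s)+N(t+1).$$

Row $i$ of the left side is $\mathbf z_i(t+1)-\bar{\mathbf x}(t)$ multiplied by $y_i(t+1)\ge\delta$. Bounding the right side by (10) and (13) gives (12). ∎

*Proof of Theorem 5.1.* Take $\rho=\sqrt\lambda$. The hypothesis on $\omega$ reads $\omega(1+\gamma)(1+2\kappa)\le\rho/2$, which implies the first condition in (11).

Here $S(t)=A^{t-1}X(1)$. Its first increment has norm $\|X(1)\|_F$, and by (10) its increment at time $t\ge2$ has norm at most $\gamma C\lambda^{t-2}\|X(1)\|_F$. So the second condition holds with $b=(1+\gamma)C\|X(1)\|_F/\lambda$.

Only the term $s=1$ remains in the sum in (12). Since $\bar{\mathbf x}(t)=\bar{\mathbf x}(1)$, $4\omega b\le\xi_1$ and $\kappa\rho=C/(1-\sqrt\lambda)$, we obtain (5). ∎

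## B. Proof of Theorem 5.2: Convex Objectives

**Lemma B.1** (Consensus error). *Let Assumptions 1–4, Assumption 6 and (6) hold. For every $\alpha>0$ and $t\ge1$, Algorithm 2 satisfies*

$$|Z(t+1)-\mathbf 1\bar{\mathbf x}(t)|\le\tfrac{10}3\,\varepsilon,\qquad\text{where }\varepsilon:=\alpha\sqrt n\,DK/\delta.$$

*Proof.* Take $\rho=1$ in Lemma A.1, so that $\kappa=K$. By $K\ge1$ and Cauchy–Schwarz,

$$4(1+\gamma+2\gamma K)^2\le4(1+3\gamma K)^2\le4(1+\gamma^2)(1+9K^2)\le6(1+\gamma^2)(1+6K^2).$$

Hence (6) implies the first condition in (11). It also implies $\omega K\le1/6$.

Every input satisfies $|U(s)|\le u:=\alpha\sqrt nD$. Since

$$S(t)-S(t-1)=U(t)+\sum_{s<t}A^{t-1-s}(A-I)U(s),$$

the second condition holds with $b=(1+2K)u$, by (10). The right side of (12) is then at most $2\lambda Ku+\frac23(1+2K)u$. This is at most $\frac{10}3Ku$, because $\lambda K=K-C\le K-1$. ∎

For the rest of the Appendix, fix $t$ and abbreviate

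$$\bar{\mathbf x}=\bar{\mathbf x}(t),\qquad\mathbf z_j=\mathbf z_j(t+1),\qquad\mathbf h=\frac1n\sum_j\nabla f_j(\mathbf z_j).$$

Assumption 6 and Jensen's inequality give $\|\mathbf h\|\le D$. Averaging the rows of (4) gives

$$\bar{\mathbf x}(t+1)=\bar{\mathbf x}-\alpha(\mathbf h+\boldsymbol\nu). \tag{14}$$

Conditionally on everything preceding the samples $\zeta_{j,t+1}$, the noise $\boldsymbol\nu$ is an average of $n$ independent centered vectors. It therefore has conditional mean zero, and $\mathbb E\|\boldsymbol\nu\|^2\le\sigma^2/n$.

*Proof of Theorem 5.2.* Put $d_t=\mathbb E\|\bar{\mathbf x}(t)-\mathbf z^\star\|^2$, and consider the half-step $\mathbf m=\bar{\mathbf x}-\frac\alpha2\mathbf h$. By (14),

$$d_{t+1}=\mathbb E\|\bar{\mathbf x}-\mathbf z^\star-\alpha\mathbf h\|^2+\alpha^2\mathbb E\|\boldsymbol\nu\|^2\le d_t-2\alpha\,\mathbb E\langle\mathbf h,\mathbf m-\mathbf z^\star\rangle+\frac{\alpha^2\sigma^2}n. \tag{15}$$

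Smoothness and convexity of $f_j$, both applied at $\mathbf z_j$, give

$$f_j(\mathbf m)-f_j(\mathbf z^\star)\le\langle\nabla f_j(\mathbf z_j),\mathbf m-\mathbf z^\star\rangle+\tfrac L2\|\mathbf z_j-\mathbf m\|^2.$$

Minimality of $\mathbf z^\star$, and smoothness of $f$ at $\mathbf m$ in two opposite directions, give

$$f(\mathbf z_i)+f(\mathbf z^\star)\le f(\mathbf z_i)+f(2\mathbf m-\mathbf z_i)\le2f(\mathbf m)+L\|\mathbf z_i-\mathbf m\|^2.$$

Average the first inequality over $j$ and insert it into the second:

$$f(\mathbf z_i)-f(\mathbf z^\star)\le2\langle\mathbf h,\mathbf m-\mathbf z^\star\rangle+2L\sum_j\|\mathbf z_j-\mathbf m\|^2. \tag{16}$$

By Lemma B.1 and $K/\delta\ge1$, we have $|Z(t+1)-\mathbf 1\mathbf m|\le\frac{10}3\varepsilon+\frac12\alpha\sqrt nD\le4\varepsilon$. So (15) and (16) yield

$$\mathbb Ef(\mathbf z_i(t+1))-f(\mathbf z^\star)\le\frac{d_t-d_{t+1}}\alpha+\frac{\alpha\sigma^2}n+32L\varepsilon^2.$$

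Average over $t\le T$, and use convexity and $d_1=\|\mathbf z^\star\|^2$. For every $\alpha>0$, the left side of (7) is at most

$$\frac{\|\mathbf z^\star\|^2}{\alpha T}+\frac{\alpha\sigma^2}n+\frac{32L\alpha^2nK^2D^2}{\delta^2}.$$

Setting $\alpha=\sqrt n/(8L\sqrt T)$ gives (7). ∎

## C. Proof of Theorem 5.3: Non-convex Objectives

Here $\varepsilon^2=n^2K^2D^2/(\delta^2L^2T)$. Since $(10/3)^2\le12$, Lemma B.1 gives (9).

Smoothness and (14) give

$$\mathbb Ef(\bar{\mathbf x}(t+1))\le\mathbb Ef(\bar{\mathbf x})-\alpha\,\mathbb E\langle\nabla f(\bar{\mathbf x}),\mathbf h\rangle+\frac{\alpha^2L}2\Big(\mathbb E\|\mathbf h\|^2+\frac{\sigma^2}n\Big).$$

Write $2\langle\nabla f(\bar{\mathbf x}),\mathbf h\rangle=\|\nabla f(\bar{\mathbf x})\|^2+\|\mathbf h\|^2-\|\nabla f(\bar{\mathbf x})-\mathbf h\|^2$. By Lemma B.1,

$$\mathbb E\|\nabla f(\bar{\mathbf x})-\mathbf h\|^2\le\frac{L^2}n\sum_j\mathbb E\|\mathbf z_j-\bar{\mathbf x}\|^2\le\frac{12L^2\varepsilon^2}n.$$

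Consequently,

$$\mathbb E\|\nabla f(\bar{\mathbf x})\|^2+(1-\alpha L)\,\mathbb E\|\mathbf h\|^2\le\frac2\alpha\,\mathbb E\big[f(\bar{\mathbf x}(t))-f(\bar{\mathbf x}(t+1))\big]+\frac{\alpha L\sigma^2}n+\frac{12L^2\varepsilon^2}n.$$

For $\alpha=\sqrt n/(L\sqrt T)$ and $T\ge4n$, we have $1-\alpha L\ge\frac12$. Averaging over $t\le T$ gives (8). ∎

**The case of one node.** If $n=1$, then $\mathbf z_1(t+1)=\bar{\mathbf x}(t)$. The left sides of (5) and (9) vanish, and the proof of (8) applies with zero consensus error. In Theorem 5.2 we have $\alpha L\le1/8$ and $\mathbf h=\nabla f(\mathbf z_1)$. Convexity and the standard bound $\|\mathbf h\|^2\le2L(f(\mathbf z_1)-f(\mathbf z^\star))$ give

$$2\langle\mathbf h,\mathbf m-\mathbf z^\star\rangle\ge(2-2\alpha L)\big(f(\mathbf z_1)-f(\mathbf z^\star)\big).$$

Thus (16) holds without its last term, and (7) follows from (15) as before.
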